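\documentclass[12pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}

\title{Testing for relevant differences between conditional distribution
functions: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dette, M\"ollenhoff and Wied proposed a self-normalized test of whether the
$L^2$ distance between two conditional distribution functions, each following
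a distribution regression model, exceeds a given threshold. They derived its
asymptotic level and consistency from the weak convergence of a two-parameter
process of estimators. We give a short, self-contained proof which rests on the
strong law of large numbers and on Donsker's theorem for real random variables.
No empirical process theory is needed.

For the probit and logit links the original assumptions suffice, and some of
them can be dropped. For a general link we make explicit a regularity condition
that the original argument uses tacitly, and we show by an example that the
theorem is false without a condition of this kind.
\end{abstract}

\section{Introduction}

Distribution regression describes the conditional law of an outcome $Y$ given
covariates $X$ by fitting a binary response model to each of the events
$\{Y\le y\}$. The method goes back to \citet{FP}, and \citet{CFM} developed its
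limit theory as a process in $y$. Given two populations, a covariate value $x$
and a threshold $\Delta>0$, \citet{DMW} used this model to test
\begin{equation}\label{hyp}
H_0: M\le\Delta\quad\text{versus}\quad H_1: M>\Delta,
\qquad M^2=\int_I\big\{F^1_{Y|X}(y|x)-F^2_{Y|X}(y|x)\big\}^2dy,
\end{equation}
where $I$ is the range of outcomes under study. Their test avoids variance
estimation by comparing the estimate of $M^2$ with its values on initial
segments of the samples. This is self-normalization in the sense of
\citet{Shao}, as adapted to relevant hypotheses by \citet{DKV}; see
\citet{Bastian} for a recent extension to the supremum norm.

The main result of \citet{DMW}, their Theorem 3.1, states that the test is
consistent and has asymptotic level $\alpha$. Its proof, the only one we know
of, establishes weak convergence of the estimated distribution functions
jointly in $y$ and in the sample fraction $t$. It combines the functional
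central limit theorem of \citet[Theorem 5.2]{CFM}, a sequential version of the
uniform Bahadur expansion behind that result, the theorem of \citet{SW} on
sequential empirical processes, and the functional delta method.

In this paper we show that all four ingredients can be dispensed with. The
estimation error is \emph{exactly} the average score multiplied by a random
coefficient, and the strong law shows that this coefficient converges uniformly
in $y$. As the convergence is almost sure, it holds for all sample fractions
$t\ge\epsilon$ at once. The score itself never has to be controlled uniformly,
because the test statistics integrate over $y$ and $t$. The error made in
replacing the coefficient by its limit is therefore bounded by the
Cauchy--Schwarz inequality and the formula for the variance of a mean. What
remains is one real-valued random walk for each sample.

The tools are classical. We use the consistency argument of \citet{Wald} on a
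compactified parameter space \citep[see][Section 5.2.1]{vdV} and the expansion
of the likelihood equation of \citet{Cramer}. The final passage from a Brownian
limit to rejection probabilities is the one in \citet{DKV} and \citet{DMW}. Our
contribution is the observation that these tools suffice.

Section \ref{sec2} fixes the model. Section \ref{sec3} contains the theorem and
its proof, with the representation of the estimation error derived in the
Appendix. Section \ref{sec4}, which is not needed for the proof, explains why
the link function cannot be left unrestricted.

\section{The distribution regression model}\label{sec2}

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)\in\R^p\times\R$, and
suppose that
\begin{equation}\label{model}
F_{Y|X}(y|x)=\Lambda(x^\top\beta(y)),\qquad y\in I,
\end{equation}
where $\Lambda$ is a known distribution function with derivative $\lambda$. We
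write $P_kf=k^{-1}\sum_{i\le k}f(X_i,Y_i)$, suppress the argument $(X,Y)$, and
denote Euclidean norms by $|\cdot|$. The log-likelihood of the indicator
$1\{Y\le y\}$ is
\[
m(y,b)=\begin{cases}\log\Lambda(X^\top b)&\text{if }Y\le y,\\
\log(1-\Lambda(X^\top b))&\text{if }Y>y.\end{cases}
\]
It takes values in $[-\infty,0]$, and $\dot m$, $\ddot m$ denote its
derivatives in $b$. The maximum likelihood estimator $\hat\beta_k(y)$ is any
maximizer of $P_km(y,\cdot)$ on $\R^p$, chosen measurably in $y$ and the data;
if there is no maximizer, we set it to $0$. The score and the information
matrix are
\begin{align*}
s(y)&=\frac{\lambda}{\Lambda(1-\Lambda)}\big(X^\top\beta(y)\big)\,
\big[1\{Y\le y\}-\Lambda(X^\top\beta(y))\big]X,\\
J(y)&=\E\Big[\frac{\lambda^2}{\Lambda(1-\Lambda)}\big(X^\top\beta(y)\big)\,
XX^\top\Big].
\end{align*}
Conditioning on $X$ gives $\E s(y)=0$ and $\E s(y)s(y)^\top=J(y)$. Hence the
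average score $S_k(y)=P_ks(y)$ satisfies
\begin{equation}\label{var}
\E|S_k(y)|^2=k^{-1}\operatorname{tr}J(y).
\end{equation}
For the fixed covariate value $x$ we put
$a(y)=\lambda(x^\top\beta(y))J(y)^{-1}x$.

\section{The test for relevant differences}\label{sec3}

Consider two samples of sizes $n_1$ and $n_2$, each the initial segment of a
sequence as in Section \ref{sec2}, and let $n=n_1+n_2$. An index $\ell=1,2$
indicates the sample. Fix $\epsilon,\alpha\in(0,1)$. For $t\in[\epsilon,1]$
write $k_\ell=k_\ell(t)=\lfloor n_\ell t\rfloor$ and
\[
D(y)=\Lambda(x^\top\beta_1(y))-\Lambda(x^\top\beta_2(y)),\qquad
\hat D(t,y)=\Lambda(x^\top\hat\beta^1_{k_1}(y))
-\Lambda(x^\top\hat\beta^2_{k_2}(y)).
\]
Thus $M^2=\int_ID^2(y)dy$. If $I$ is finite, integrals over $I$ are sums. With
\[
\hat T_n(t)=\int_I\hat D^2(t,y)\,dy,\qquad \hat T_n=\hat T_n(1),\qquad
\hat V_n=\Big[\int_\epsilon^1\{\hat T_n(t)-\hat T_n\}^2dt\Big]^{1/2},
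\]
the test of \citet{DMW} rejects $H_0$ in \eqref{hyp} if
\begin{equation}\label{test}
\hat T_n>\Delta^2+q_{1-\alpha}\hat V_n .
\end{equation}
Here $q_{1-\alpha}$ is the $(1-\alpha)$-quantile of $\W=\B(1)/\V$, where $\B$
is a standard Brownian motion and
$\V=[\int_\epsilon^1\{\B(t)/t-\B(1)\}^2dt]^{1/2}$.

We work under two assumptions. The first is weaker than Assumption 3.1 of
\citet{DMW}. The second is the usual condition for expanding a likelihood
equation. For the probit and logit links it follows from their condition
$\E|X|^2<\infty$; see Remark \ref{remass}.

\begin{assumption}\label{ass1}
The samples are independent, and each of them satisfies the following.
\begin{enumerate}
\item Model \eqref{model} holds.
\item $I$ is finite, or $I$ is a compact interval and $\PP(Y=y)=0$ for all
$y\in I$.
\item For each $y\in I$ the matrix $J(y)$ is well defined (in particular
$0<\Lambda(X^\top\beta(y))<1$ almost surely) and positive definite.
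\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass2}
The function $\lambda$ is continuous. For each sample there are $\rho>0$ and an
integrable $G=G(X,Y)$ such that, almost surely, for all $y\in I$ the function
$m(y,\cdot)$ is twice continuously differentiable with $|\ddot m(y,\cdot)|\le G$
on the ball $\{b:|b-\beta(y)|<\rho\}$.
\end{assumption}

\begin{theorem}\label{main}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and let $n\to\infty$ with
$n_1/n\to c\in(0,1)$. Define
\begin{equation}\label{tau}
\xi^\ell=2\int_ID(y)\,a_\ell(y)^\top s^\ell(y)\,dy,\qquad
\sigma_\ell^2=\operatorname{Var}(\xi^\ell),\qquad
\tau^2=\frac{\sigma_1^2}{c}+\frac{\sigma_2^2}{1-c}.
\end{equation}
Then the test \eqref{test} is consistent and has asymptotic level $\alpha$, in
the sense that
\[
\PP\big(\hat T_n>\Delta^2+q_{1-\alpha}\hat V_n\big)\longrightarrow
\begin{cases}
0&\text{if }M<\Delta,\\
\alpha&\text{if }M=\Delta\text{ and }\tau^2>0,\\
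1&\text{if }M>\Delta.
\end{cases}
\]
\end{theorem}

\begin{proof}
Theorem \ref{rep} in the Appendix derives the following from the strong law.
In each sample $J$ and $a$ are continuous on $I$. Almost surely,
$\hat\beta_k\to\beta$ uniformly on $I$, and for all large $k$
\begin{equation}\label{key}
\Lambda(x^\top\hat\beta_k(y))-\Lambda(x^\top\beta(y))=\hat a_k(y)^\top S_k(y)
\quad(y\in I),\qquad\text{where }\sup_I|\hat a_k-a|\to0 .
\end{equation}
Since $a_\ell$ and $J_\ell$ are bounded, $\xi^\ell$ is centered with finite
variance. Let $\bar\xi^\ell_k$ be its average over the first $k$ observations
of sample $\ell$. By \eqref{key}, almost surely for large $n$,
\begin{equation}\label{lin}
\hat T_n(t)-M^2
=\int_I(\hat D+D)\big\{(\hat a^1_{k_1})^\top S^1_{k_1}
-(\hat a^2_{k_2})^\top S^2_{k_2}\big\}\,dy
=\bar\xi^1_{k_1}-\bar\xi^2_{k_2}+R_n(t),
\end{equation}
where $R_n(t)$ is the error from replacing $(\hat D+D)\hat a^\ell_{k_\ell}$ by
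$2Da_\ell$.

As $k_\ell\ge\lfloor n_\ell\epsilon\rfloor\to\infty$, the difference of these
two coefficients tends to $0$ uniformly in $(t,y)$, almost surely. Let $\nu$ be
Lebesgue measure on $[\epsilon,1]$ plus a unit mass at $1$. The Cauchy--Schwarz
inequality gives, almost surely,
\[
n\int R_n^2\,d\nu\le o(1)\,Q_n,\qquad
Q_n=n\sum_{\ell=1}^2\int\!\!\int_I|S^\ell_{k_\ell(t)}(y)|^2\,dy\,\nu(dt).
\]
By \eqref{var},
$\E Q_n\le2\sum_\ell n\lfloor n_\ell\epsilon\rfloor^{-1}
\int_I\operatorname{tr}J_\ell(y)\,dy=O(1)$. Therefore $\sqrt nR_n\to0$ in
$L^2(\nu)$ in probability.

Donsker's theorem \citep[Theorem 14.1]{Bill} states that
$\{k^{-1/2}\sum_{i\le kt}\xi_i\}_{t\in[0,1]}$ converges weakly to $\sigma\B$
for i.i.d.\ centered real variables $\xi_i$ with variance $\sigma^2<\infty$.
Applied to the two independent samples, it yields
\[
\big\{\sqrt n(\bar\xi^1_{k_1}-\bar\xi^2_{k_2})\big\}_{t\in[\epsilon,1]}
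\leadsto\{\tau\B(t)/t\}_{t\in[\epsilon,1]}.
\]
The map $z\mapsto\big(z(1),[\int_\epsilon^1\{z(t)-z(1)\}^2dt]^{1/2}\big)$ is
Lipschitz for the norm of $L^2(\nu)$, and hence also for the supremum norm. So
\eqref{lin} implies
\begin{equation}\label{joint}
\sqrt n\,\big(\hat T_n-M^2,\ \hat V_n\big)
\overset{\mathcal D}{\longrightarrow}\tau\,\big(\B(1),\V\big).
\end{equation}

In particular $\hat T_n-q_{1-\alpha}\hat V_n\to M^2$ in probability, which
settles the cases $M\ne\Delta$. Now let $M=\Delta$ and $\tau>0$. The Gaussian
process $\B(t)/t-\B(1)$ is uncorrelated with $\B(1)$, so $\V$ is independent of
$\B(1)$. Also $\V>0$ almost surely, because $\B(\epsilon)/\epsilon\ne\B(1)$.
Hence $\B(1)-q_{1-\alpha}\V$ and $\W$ have continuous distribution functions,
and by \eqref{joint} the rejection probability tends to
$\PP(\B(1)>q_{1-\alpha}\V)=\PP(\W>q_{1-\alpha})=\alpha$.
\end{proof}

\begin{remark}\label{remass}
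(a) \citet{DMW} assume in addition that the estimator is consistent for each
$y$, that the eigenvalues of $J(y)$ are bounded below uniformly, and, if $I$ is
an interval, that there is a bounded, uniformly continuous conditional density.
Here the first two properties are consequences of Theorem \ref{rep}, and the
absence of atoms replaces the third.

(b) Assumption \ref{ass2} is not listed in \citet{DMW}. However, their proof
differentiates the score twice and requires the averaged derivatives to be
controlled uniformly. For this it relies on Theorem 5.2 of \citet{CFM}, a
result for the probit and logit links.

If $\log\Lambda$ and $\log(1-\Lambda)$ have bounded continuous second
derivatives, then $|\ddot m|\le C|X|^2$, and Assumption \ref{ass2} follows from
$\E|X|^2<\infty$. For a symmetric link it is enough to check $\log\Lambda$. In
the logit case $(\log\Lambda)''=-\Lambda(1-\Lambda)$. In the probit case let
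$\kappa=\lambda/\Lambda$ and let $Z$ be standard normal. Then
$(\log\Lambda)''(u)=-\kappa(u)\{u+\kappa(u)\}$ lies in $(-1,0)$, because
\[
u+\kappa(u)=\E(u-Z\mid Z\le u)>0,\qquad
1-\kappa(u)\{u+\kappa(u)\}=\operatorname{Var}(Z\mid Z\le u)>0 .
\]
For these links Theorem \ref{main} thus contains the original theorem with no
added hypothesis. Their likelihoods are concave, so every root of the
likelihood equation is a maximizer, and the Z-estimator and the maximum
likelihood estimator are the same.

Concavity plays no role in our proof. Student and Cauchy links are also covered
when $\E|X|^2<\infty$, since $(\log\Lambda)''$ is then continuous and vanishes
at $\pm\infty$. If $X$ is bounded, Assumption \ref{ass2} holds for every twice
continuously differentiable link with values in $(0,1)$, because $\beta$ is
bounded by Theorem \ref{rep}(a).
\end{remark}

\begin{remark}
By \eqref{key}, the asymptotic covariance kernel of
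$\sqrt n\{\hat D(1,\cdot)-D\}$ is
\[
H(y,y')=\sum_{\ell=1}^2c_\ell^{-1}\,a_\ell(y)^\top
\E\big[s^\ell(y)s^\ell(y')^\top\big]a_\ell(y'),\qquad c_1=c,\quad c_2=1-c.
\]
So $\tau^2=4\int_I\int_ID(y)D(y')H(y,y')\,dy\,dy'$, which is the definition
(3.14) of \citet{DMW}. The expression above corrects their formula (A.6) for
$H$, in which, in particular, the matrices $J_\ell^{-1}$ are missing. We have
also stated the three cases of the theorem in terms of the true distance $M$,
where the original has a misprinted hat.
\end{remark}

\section{An irregular link function}\label{sec4}

We now show that Assumption \ref{ass2} cannot simply be deleted. The following
model has an infinitely differentiable link and satisfies every condition
listed by \citet{DMW}, but the test does not keep its level.

Put $N_j=2^{j^2+4j}$, $d_j=2^{-j^2}$ and $u_j=4^j(1-1/N_{j+1})$. Since
$4u_j<u_{j+1}$, there is a smooth distribution function $\Lambda$ with values
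in $(0,1)$ such that
\[
\Lambda(u)=u/4\ \text{ on }[1/2,3/2],\qquad
\Lambda(u)=1-d_j\ \text{ on }[u_j,4u_j]\quad(j\ge1).
\]
Take $p=1$, $x=1$, $I=\{0\}$, $\beta_1(y)=1+y$ and $\beta_2(y)=3/4+y$. In the
second sample let $X=1$. In the first let $X=4^j$ with probability
$31\cdot32^{-j-1}$, $j\ge0$, and call $j$ the group of the observation. Then
$\E|X|^2<\infty$, and both informations are finite and positive, as
$\lambda(4^j)=0$ for $j\ge1$. The estimators are consistent by Theorem
\ref{rep}(a), and $\tau^2>0$. We choose $\Delta=M=1/16$ and $n_1=n_2=N=N_r$,
and let $r\to\infty$.

Let $L(b)$ be the log-likelihood of the first sample, and let $L^*$ be the
maximal log-likelihood when each group has its own success probability. The
Kullback--Leibler divergence is at most the $\chi^2$ divergence, so each
occupied group contributes at most $1$ in expectation to $L^*-L(1)$. Thus
\[
\E\{L^*-L(1)\}\le\sum_{j\ge0}\min(1,N32^{-j})=O(r^2).
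\]
Except on an event of probability at most $N32^{-r}d_r=2^{-r}$, which we
discard, all observations in the groups $j\ge r$ have $Y\le0$. If $b\le1-1/N$,
then $4^rb\le4u_{r-1}$, and hence $L(b)\le L^*-C_rd_{r-1}$, where $C_r$ is the
size of group $r$. Since $C_rd_{r-1}/2^r\to31/64$ in probability, with
probability tending to one all these $b$ have $L(b)<L(1)$. Together with
consistency, this places the maximizer in $[1-1/N,3/2]$.

On this interval the groups $1,\dots,r-1$ contribute a constant to $L$. The
contribution of the groups $j\ge r$ is nondecreasing, and it is constant on
$[1,3/2]$. Group $0$ contributes a binomial log-likelihood with success
probability $b/4$. If $\hat p$ is the frequency of $\{Y\le0\}$ in group $0$, it
follows that
\[
\Lambda(\hat\beta^1_N(0))=\max(1/4,\hat p)+O_{\PP}(1/N).
\]
In the second sample the fitted probability is, with probability tending to
one, the observed frequency. Therefore $\sqrt N\{\hat D(1,0)-1/16\}$ converges
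in distribution to $\max(Z_1,0)-Z_2$, where $Z_1,Z_2$ are independent,
centered, nondegenerate normal variables. For $\alpha=1/2$ we have
$q_{1-\alpha}=0$, so along this sequence of sample sizes the rejection
probability tends to $\PP(Z_2<\max(Z_1,0))>1/2=\alpha$.

\appendix
\section{Appendix}

It remains to prove \eqref{key}, which concerns a single sample. We start with
Wald's one-sided form of the strong law. Related statements can be found in
\citet{Tauchen} and \citet{AW}.

\begin{lemma}\label{wald}
Let $\Theta$ be a Borel subset of a Euclidean space, and let
$f(\theta)=f(\theta;X,Y)\in[-\infty,\infty)$ be jointly Borel, with
$\sup_\Theta f$ bounded above by an integrable variable. Suppose that, for each
$\theta$, $f$ is almost surely upper semicontinuous at $\theta$. Then, almost
surely,
\[
\limsup_{k\to\infty,\ \theta'\to\theta}P_kf(\theta')\le\E f(\theta)
\qquad\text{for all }\theta\in\Theta,
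\]
where $\theta'=\theta$ is allowed.
\end{lemma}

\begin{proof}
For $O$ in a countable base of $\Theta$ put $f_O=\sup_Of$, which is measurable
for the completed law of $(X,Y)$. By the strong law, almost surely
$P_kf_O\to\E f_O\in[-\infty,\infty)$ for all $O$. On this event the upper limit
is at most $\E f_O$ whenever $\theta\in O$. As $O$ shrinks to $\theta$, we have
$\E f_O\downarrow\E f(\theta)$ by monotone convergence.
\end{proof}

\begin{theorem}\label{rep}
{\rm(a)} Under Assumption \ref{ass1}, $\beta$ is continuous on $I$. Almost
surely, for all large $k$ the function $P_km(y,\cdot)$ has a maximizer for
every $y\in I$, and $\sup_I|\hat\beta_k-\beta|\to0$.

{\rm(b)} If Assumption \ref{ass2} holds as well, then $J$ and $a$ are
continuous, and almost surely \eqref{key} holds for all large $k$.
\end{theorem}

\begin{proof}
Besides the compactness of $I$, we use the following consequence of Assumption
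\ref{ass1}.2:
\begin{equation}\label{loc}
\text{for each $y\in I$, almost surely $1\{Y\le y'\}=1\{Y\le y\}$ for all
$y'\in I$ near $y$.}
\end{equation}

\emph{Step 1: identification.} Suppose that
$\Lambda(X^\top b_j)\to\Lambda(X^\top\beta(y))$ almost surely. As $\Lambda$ is
monotone, $X^\top b_j\to X^\top\beta(y)$ almost surely on the event
$\{\lambda(X^\top\beta(y))>0\}$. The values of $X$ for which this convergence
holds span $\R^p$, because $J(y)$ is positive definite. Hence $b_j\to\beta(y)$.
Constant sequences show that $\beta(y)$ is the only $b$ with
$\Lambda(X^\top b)=F_{Y|X}(y|X)$ almost surely. If $y_j\to y$ in $I$, then
$F_{Y|X}(y_j|X)\to F_{Y|X}(y|X)$ almost surely by \eqref{loc}, and the choice
$b_j=\beta(y_j)$ shows that $\beta$ is continuous.

\emph{Step 2: consistency.} Compactify $\R^p$ to a closed ball $K$ by adding a
point $\infty u$ for each unit vector $u$. Put $m(y,\infty u)=-\infty$ if
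$Y\le y$ and $X^\top u<0$, or if $Y>y$ and $X^\top u>0$. Otherwise put
$m(y,\infty u)=0$. Then $m(y,\cdot)$ is upper semicontinuous on $K$, so
$P_km(y,\cdot)$ attains its maximum on $K$. We apply Lemma \ref{wald} to
\[
f(y,b)=m(y,b)-m(y,\beta(y)),\qquad(y,b)\in I\times K.
\]
Semicontinuity follows from \eqref{loc} and Step 1. For the upper bound,
realize $Y$ as $F_{Y|X}^{-1}(U|X)$, with $U$ uniform on $(0,1)$ and independent
of $X$. Then $Y\le y$ if and only if $U\le\Lambda(X^\top\beta(y))$, so
$f(y,b)\le-m(y,\beta(y))\le-\log\min(U,1-U)$, which is integrable.

Moreover, $\E f(y,b)<0$ for $b\ne\beta(y)$. For $b\in\R^p$, $-\E f(y,b)$ is an
expected Kullback--Leibler divergence, and it is positive by Step 1. For
$b=\infty u$ we have $\E f(y,b)=-\infty$, since $\PP(X^\top u\ne0)>0$ and both
values of $1\{Y\le y\}$ have positive probability given $X$.

Fix an outcome for which the conclusion of the lemma holds. Let $k_j\to\infty$,
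let $y_j\in I$, and let $b_j$ maximize $P_{k_j}m(y_j,\cdot)$ on $K$. Then
$P_{k_j}f(y_j,b_j)\ge0$. So every limit point $(y,b)$ of $(y_j,b_j)$ satisfies
$\E f(y,b)\ge0$, that is, $b=\beta(y)$. As $I\times K$ is compact and $\beta$
is continuous, the maximizers on $K$ eventually lie in $\R^p$ for all $y$ and
converge to $\beta(y)$ uniformly. They are then exactly the maximizers on
$\R^p$, which proves (a).

\emph{Step 3: the likelihood equation.} For $y\in I$ and $|h|<\rho$ let
$g(y,h)=-\ddot m(y,\beta(y)+h)$. Given $X$, the two possible values of
$e^{m(y,b)}$ sum to one. Differentiating this identity twice at $b=\beta(y)$
gives $\E g(y,0)=\E s(y)s(y)^\top=J(y)$. We have $|g|\le G$, and by \eqref{loc}
and Step 1, $g$ is almost surely continuous at each given point. By dominated
convergence $J$ is continuous, and hence so are $J^{-1}$ and $a$.

Lemma \ref{wald}, applied to the entries of $g$ and $-g$, shows that almost
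surely, for every $y$, $P_kg(y',h)\to J(y)$ as $k\to\infty$ and
$(y',h)\to(y,0)$. Put $h_k=\hat\beta_k-\beta$. By (a) and the compactness of
$I$,
\[
\hat J_k(y):=\int_0^1P_kg(y,vh_k(y))\,dv\longrightarrow J(y)
\qquad\text{uniformly on }I.
\]
For large $k$ and all $y$ we have $P_k\dot m(y,\hat\beta_k(y))=0$, while
$P_k\dot m(y,\beta(y))=S_k(y)$. The fundamental theorem of calculus therefore
gives $S_k(y)=\hat J_k(y)h_k(y)$. Applying it also to $\Lambda$, we obtain the
identity in \eqref{key} with
\[
\hat a_k(y)=\Big\{\int_0^1\lambda\big(x^\top\beta(y)+v\,x^\top h_k(y)\big)\,dv
\Big\}\,\hat J_k(y)^{-1}x .
\]
Since $\lambda$ is continuous and $\beta$ and $J^{-1}$ are bounded,
$\hat a_k\to a$ uniformly on $I$.
\end{proof}

\end{document}
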